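# Simplifying the Regret Analysis of ADA-UCB

Claude

*Autonomous unpublished manuscript*

## Abstract

Lattimore (2018) proved a finite-time regret bound for the Gaussian bandit strategy ADA-UCB and showed that the strategy is at once minimax optimal up to constants, sub-UCB and asymptotically optimal. This article gives a short, self-contained proof of the whole theorem for the unchanged strategy. The bound is first rewritten in terms of a single scale, which allows nearly optimal and clearly suboptimal arms to be treated together. One event then controls the interaction between the arms. The proof needs no Brownian motion and no numerical verification.

**Keywords** Stochastic bandits, upper confidence bounds, regret minimisation.

## 1. Introduction

Consider $k\ge2$ arms with unknown means $\mu_1\ge\dots\ge\mu_k$ and a horizon $n\ge k$. The ordering is not known to the player. In round $t$ the player selects an arm $A_t$ and receives $\mu_{A_t}$ plus independent standard Gaussian noise. Write $\Delta_i=\mu_1-\mu_i$ for the gap of arm $i$ and $T_i(t)$ for its number of plays in the first $t$ rounds. The regret is

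$$\mathcal R_n(\mu)=\sum_{i=1}^k\Delta_i\,\mathbb E[T_i(n)].$$

**Three kinds of optimality** A strategy is *minimax optimal* up to constants if its regret is $O(\sqrt{kn})$ whenever all gaps are at most one. It is *asymptotically optimal* if it attains the limit $\mathcal R_n(\mu)/\log n\to\sum_{i:\Delta_i>0}2/\Delta_i$ of Lai and Robbins (1985). It is *sub-UCB* if it matches, up to constants, the finite-time guarantee of Auer et al. (2002). Theorem 1 of Lattimore (2018) establishes all three properties for ADA-UCB, along with a finer instance-dependent bound.

**Contributions** We reprove that theorem in full. The following parts of the original argument become unnecessary.

(a) The separate analysis of nearly optimal arms (Appendix C there), including a crossing probability that is verified numerically. Here one bound on the number of plays covers every arm.

(b) The split into even and odd arms, and the random set and good event attached to each arm. One event and Chebyshev's inequality replace them.

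(c) The geometric grid over the gaps (Appendix B there). A tail bound involving only the two best arms replaces it.

(d) The Brownian embedding and the tangent approximation. One explicit martingale gives both boundary crossing estimates.

No result from the bandit literature is used in the proofs.

**Notation** We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, and use $\wedge$ and $\vee$ for minimum and maximum. The increasing function $\overline{\log}(r)=\log\big((r+e)\log^{1/2}(r+e)\big)$ satisfies

$$1\le\log(r+e)\le\overline{\log}(r)\le\tfrac32\log(r+e)\qquad(r\ge0).\tag{1}$$

We may assume that each arm has an infinite sequence of independent rewards, drawn in advance and revealed in order. Let $\hat\mu_{i,s}$ be the mean of the first $s$ rewards of arm $i$. For $x>0$ let $Z_i(x)$ be the number of $s\ge1$ with $\hat\mu_{i,s}>\mu_i+x$. The Gaussian tail bound gives

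$$\mathbb E[Z_i(x)]\le\sum_{s\ge1}e^{-sx^2/2}\le 2/x^2.\tag{2}$$

## 2. The strategy

When discussing a round $t>k$ we abbreviate $T_i=T_i(t-1)$. Define

$$U_i(s,r)=\hat\mu_{i,s}+\sqrt{\frac{2\,\overline{\log}(r)}{s}},\qquad H_i=\sqrt{T_i}\,\sum_{j=1}^k\sqrt{T_i\wedge T_j},\qquad\gamma_i=U_i(T_i,n/H_i).$$

After playing every arm once, ADA-UCB always plays an arm whose index $\gamma_i$ is largest. We write $\gamma=\max_i\gamma_i$. Note that $U_i$ is increasing in $r$ and that $T_i\le H_i\le kT_i$.

**Relation to other analyses** The only earlier proof of the theorem that we know is the original. Qin et al. (2025) report that ADA-UCB is the only strategy known to them that is both minimax optimal and sub-UCB. The shorter analyses of Audibert and Bubeck (2009) and Ménard and Garivier (2017) concern strategies that are not sub-UCB.

Several of Lattimore's ideas are kept:

- Lemma 4 is a form of his observation that optimistic arms keep pace with the arm being played (Lattimore, 2016; 2018, Lemma 5).
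- Lemma 6 counts plays against the horizon, as does Lemma 16 of the 2018 article.
- Lemma 7 conditions on the other arms and multiplies failure probabilities, as in Appendix B of that article. Setting aside arms 1 and 2 goes back to the 2016 report.
- The upper bound in Section 3 is essentially his, and Lemma 8 is a variant of his Lemma 12 with a different proof.

The scale in Eq. (4) below is analogous to the fixed point that Han et al. (2024) use for UCB with a constant confidence level.

**Regret bound** For $\Delta_m>0$ let

$$k_m=\sum_{j=1}^k\frac{\Delta_m}{\Delta_m\vee\Delta_j},\qquad\lambda_m=1+\frac1{\Delta_m^2}\,\overline{\log}\left(\frac{n\Delta_m^2}{k_m}\right),$$

and read $\Delta_m\lambda_m$ as zero if $\Delta_m=0$. Let $\bar\Delta_i=\frac1i\sum_{m\le i}\Delta_m$.

**Theorem 1 (Lattimore, 2018)** *The regret of* ADA-UCB *satisfies*

$$\mathcal R_n(\mu)\lesssim\min_{1\le i\le k}\Big(n\bar\Delta_i+\sum_{m>i}\Delta_m\lambda_m\Big).\tag{3}$$

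*In addition:*

*(a) $\mathcal R_n(\mu)\lesssim\sqrt{kn}$ if all gaps are at most one.*

*(b) $\mathcal R_n(\mu)\lesssim\sum_{m:\Delta_m>0}\big(\Delta_m+\log(n)/\Delta_m\big)$.*

*(c) $\lim_{n\to\infty}\mathcal R_n(\mu)/\log n=\sum_{i:\Delta_i>0}2/\Delta_i$.*

We prove the finite-time claims in a form that has no cut-off $i$. Let $\varepsilon>0$ be the unique solution of

$$\sum_{j=1}^k\frac1{\varepsilon+\Delta_j}=n\varepsilon,\tag{4}$$

which exists because the left side decreases from $\infty$ to $0$. Set

$$d_j=\varepsilon+\Delta_j,\qquad\ell_j=1+\frac{\log(ed_j/\varepsilon)}{d_j^2},\qquad B=\sum_{j=1}^k\Delta_j\ell_j.$$

**Theorem 2** *The regret of* ADA-UCB *satisfies $\mathcal R_n(\mu)\lesssim B$.*

**Intuition for the proof** Roughly, $\varepsilon$ is the gap at which $n\Delta_m^2/k_m$ equals one. While the largest index exceeds $\mu_1$ by a small multiple of $\varepsilon$, each arm $j$ is played at most about $\ell_j$ times, however small its gap. Driving all indices below that level takes so many plays that it typically cannot happen within $n$ rounds unless $B$ is at least of order $n\varepsilon$. In that case a further regret of order $n\varepsilon$ is affordable, and the optimism of the two best arms controls the rest.

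## 3. Asymptotic analysis

This section uses Lemma 8(a) from Appendix A.

**Proof** [of Theorem 1(c)] Fix a suboptimal arm $i$ and $0<x<\Delta_i/2$. Since $H_1\le kT_1$, Lemma 8(a) with $\alpha=nx^2/k$ shows that $\gamma_1>\mu_1-x$ in all rounds, except with probability at most $Ck/(nx^2)$. Suppose this holds and arm $i$ is played while $\hat\mu_{i,T_i}\le\mu_i+x$. Then $\sqrt{2\,\overline{\log}(n)/T_i}\ge\Delta_i-2x$. By Eq. (2),

$$\mathbb E[T_i(n)]\le1+\frac{2+Ck}{x^2}+\frac{2\,\overline{\log}(n)}{(\Delta_i-2x)^2}.$$

Letting $n\to\infty$ and then $x\to0$ gives $\limsup_n\mathbb E[T_i(n)]/\log n\le2/\Delta_i^2$.

For the reverse inequality, use the same reward sequences for all horizons. Almost surely $\hat\mu_{j,s}\to\mu_j$ for every $j$, and we fix such an outcome. For large $n$, consider the last round in which the most played arm is chosen. That arm has at least $n/k-1$ samples, so $\gamma\le\mu_1+o(1)$. The count $s\le T_i(n)$ of arm $i$ in this round therefore satisfies

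$$U_i\big(s,n/(ks)\big)\le\mu_1+o(1).$$

This forces $s\to\infty$, and hence $s\ge(2-o(1))\,\overline{\log}(n/(ks))/\Delta_i^2$. Either $s\ge\log^2n$, or the logarithm here is at least $(1-o(1))\log n$. Thus $\liminf_nT_i(n)/\log n\ge2/\Delta_i^2$ almost surely, and Fatou's lemma finishes the proof. ■

## 4. Finite-time analysis

We now prove Theorem 2. Let $c_0\in(0,1]$ be the universal constant of Lemma 9 in Appendix A, and put

$$\delta=\frac{c_0\varepsilon}{16},\qquad y_j=\delta+\Delta_j,\qquad\kappa=n\varepsilon^2=\sum_{j=1}^k\frac{\varepsilon}{d_j}\ge1.$$

Call a round $t>k$ *low* if the arm $i=A_t$ has index $\gamma<\mu_i+y_i/4$. There are two tasks:

(a) Bound the number of plays of each arm in rounds that are not low.

(b) Bound the largest gap of an arm played in a low round.

Both rely on the same event $F$. Define

$$\tau_j=\inf\Big\{s\ge1:U_j\Big(s,\frac1{3\varepsilon\sqrt s}\Big)\le\mu_j+\frac1{\sqrt s}\Big\},\qquad Y_j=(y_j\tau_j)\wedge\frac1{y_j},\qquad F=\Big\{\sum_{j\ge3}Y_j\ge2n\delta\Big\}.$$

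Let $\Theta=1$ on $F$ and $\Theta=\kappa$ otherwise. This is the factor we lose when $F$ fails, and the first lemma shows that it is harmless on average.

**Lemma 3** $\mathbb E[\Theta]\lesssim1$.

**Proof** If $n\delta^2<2$, then $\Theta\le\kappa\lesssim1$. So suppose $n\delta^2\ge2$. The $Y_j$ are independent and lie in $[0,1/\delta]$. Lemma 9 gives $\mathbb E[Y_j]\ge c_0/(3\varepsilon+y_j)\ge c_0/(4d_j)$. By Eq. (4), the sum $\sum_{j\ge3}Y_j$ has mean $m\ge4n\delta-2/\delta\ge3n\delta$. Its variance is at most $m/\delta$. Chebyshev's inequality gives

$$\mathbb P(F^c)\le\frac{m/\delta}{(m/3)^2}\le\frac3{n\delta^2}\lesssim\frac1\kappa.\qquad■$$

The dependence of an index on the other arms is tracked by one function. In a given round and for $x>0$, let

$$\Sigma(x)=\sum_{m=1}^k\Big(\sqrt{T_m}\wedge\frac1x\Big).$$

With $v=x\sqrt{T_j}$, a termwise comparison shows that

$$H_j\le(v\vee v^2)\frac{\Sigma(x)}x,\qquad\text{and}\qquad H_j\ge\frac{\Sigma(x)}x\ \text{ if }v\ge1.\tag{5}$$

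The next lemma says that the indices can only all be small after many plays.

**Lemma 4** *Consider a round in which $\gamma\le\mu_1+x$, where $x\ge\delta$.*

*(a) If $\Sigma(x)\le3n\varepsilon$, then $T_j\ge\tau_j\wedge(x+\Delta_j)^{-2}$ for every $j$.*

*(b) If $F$ holds, then $\Sigma(x)\ge n\delta^2/x$.*

**Proof** (a) Suppose that $T_j<\tau_j$ and $T_j<(x+\Delta_j)^{-2}$. Then $v\le1$ in Eq. (5), so $n/H_j\ge1/(3\varepsilon\sqrt{T_j})$. The definition of $\tau_j$ gives $\gamma_j>\mu_j+1/\sqrt{T_j}>\mu_1+x$, a contradiction.

(b) Since $n\delta^2/x\le n\varepsilon$, we may assume $\Sigma(x)\le3n\varepsilon$. A minimum of two numbers is at most their geometric mean, so $Y_j\le\sqrt{\tau_j}$. Also $x+\Delta_j\le(x/\delta)y_j$. Part (a) now gives

$$\sqrt{T_j}\wedge\frac1x\ \ge\ \sqrt{\tau_j}\wedge\frac1{x+\Delta_j}\ \ge\ \frac\delta x\,Y_j.$$

Sum over $j\ge3$. ■

This is enough for the first task.

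**Lemma 5** *There is a universal constant $C_1$ such that each arm $i$ is played in at most*

$$\Lambda_i=Z_i(y_i/8)+C_1\Theta\ell_i$$

*rounds that are not low. Moreover, $\mathbb E[\Lambda_i]\lesssim\ell_i$.*

**Proof** Set aside the first play of arm $i$, and the at most $Z_i(y_i/8)$ plays with $\hat\mu_{i,T_i}>\mu_i+y_i/8$. Consider any other play in a round that is not low, and put $x=8(\gamma-\hat\mu_{i,T_i})$. Then $x\ge y_i\ge\delta$ and $\gamma\le\mu_1+x$. By the definition of the index,

$$T_i=\frac{128}{x^2}\,\overline{\log}(n/H_i)\ge\frac1{x^2}.$$

On $F$, Eq. (5) and Lemma 4(b) give $H_i\ge n\delta^2/x^2$. Off $F$ we use $H_i\ge T_i\ge1/x^2\ge n\delta^2/(\kappa x^2)$. In both cases $n/H_i\le\Theta x^2/\delta^2$, and so

$$T_i\lesssim\Theta\,\frac{\log(ex/\delta)}{x^2}\le\Theta\,\frac{\log(ey_i/\delta)}{y_i^2}\lesssim\Theta\ell_i.$$

The first step uses Eq. (1). The second holds because $x^{-2}\log(ex/\delta)$ decreases on $[\delta,\infty)$. The third uses $\delta=c_0\varepsilon/16$ and $c_0d_i/16\le y_i\le d_i$.

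Different plays of arm $i$ have different values of $T_i$, which proves the first claim. The second follows from Eq. (2) and Lemma 3. ■

For the second task, let $D$ be the largest gap of an arm played in a low round, with $D=0$ if no round is low. Lemma 5 gives

$$\sum_{i=1}^k\Delta_iT_i(n)\le\sum_{i=1}^k\Delta_i\Lambda_i+nD.\tag{6}$$

We will compare $nD$ with

$$Q=\Theta B+\sum_{j\ge3}\Delta_j\Lambda_j.$$

Lemmas 3 and 5 show that $\mathbb E[Q]\lesssim B$. Also, $Q$ is measurable with respect to the $\sigma$-algebra $\mathcal G$ generated by the reward sequences of the arms $j\ge3$. It is therefore independent of the reward sequences of arms 1 and 2.

**Lemma 6** *If $F$ holds and some round is low, then $Q\ge n\delta$.*

**Proof** We may assume $Q\le n\varepsilon$. In the first low round, $\gamma\le\mu_1+\delta$ and $T_j\le\Lambda_j$ for all $j$. By the AM–GM inequality, Eq. (4) and $\sqrt n\le n\varepsilon$,

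$$\Sigma(\delta)\le\sqrt{T_1}+\sqrt{T_2}+\frac12\sum_{j\ge3}\Big(\frac1{d_j}+d_jT_j\Big)\le\sqrt{2n}+\frac{2n\varepsilon+Q}2\le3n\varepsilon.$$

Lemma 4(a) with $x=\delta$ gives $y_jT_j\ge Y_j$ for all $j$. Hence

$$n\delta+Q\ge\sum_{j\ge3}(\delta+\Delta_j)T_j\ge\sum_{j\ge3}Y_j\ge2n\delta.\qquad■$$

**Lemma 7** $n\,\mathbb E[D\mid\mathcal G]\lesssim Q$.

**Proof** Let $x>0$ be one of the gaps. Put $p=2$ if $x\ge4\Delta_2$ and $p=1$ otherwise, so that $\Delta_j\le x/4$ for $j\le p$. We claim that for a large enough universal constant $C$,

$$\mathbb P(D\ge x\mid\mathcal G)\le(\rho/x)^p,\qquad\text{where }\rho=CQ/n.\tag{7}$$

First observe that on the event $D\ge x$,

$$(nx)\wedge(\kappa/x)\lesssim Q.\tag{8}$$

Indeed, the left side is at most $\sqrt{n\kappa}=n\varepsilon$, so on $F$ this is Lemma 6. Off $F$, write the left side as $\kappa x/(\varepsilon\vee x)^2$. Because $x$ is a gap, this is at most $4\kappa B\le4Q$.

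*Case 1 ($x\le\varepsilon$).* By Eq. (8), $D\ge x$ is possible only when $x\le\rho$. This proves Eq. (7).

*Case 2 ($x>\varepsilon$).* Suppose $D\ge x$, and consider the first low round in which an arm $i$ with $\Delta_i\ge x$ is played. Since $y_i\le2\Delta_i$,

$$\gamma<\mu_i+\Delta_i/2\le\mu_1-x/2.$$

We bound $\Sigma(x)$ in this round. At most $2\kappa$ arms have $\Delta_m\le\varepsilon$. Together with arm 2 they contribute at most $3\kappa/x$. Each remaining arm has $m\ge3$ and $1/\Delta_m\le4\Delta_m\ell_m$. If $\Delta_m<x$, it contributes at most $1/\Delta_m$. Otherwise it has not yet been played in a low round, so it contributes at most $\sqrt{\Lambda_m}\le1/\Delta_m+\Delta_m\Lambda_m$. By Eq. (8),

$$\Sigma(x)\le\frac{3\kappa}x+4B+\sum_{m\ge3}\Delta_m\Lambda_m\le C_2Q$$

for a universal constant $C_2$.

Let $\alpha=nx/(16C_2Q)$. Apply Eq. (5) at $x/4$, using $\Sigma(x/4)\le4\Sigma(x)$. For each $j\le p$, with $s=T_j$ and $v=x\sqrt s/4$, we get

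$$U_j\Big(s,\frac\alpha{v\vee v^2}\Big)\le\gamma_j\le\mu_1-\frac x2\le\mu_j-\frac x4.$$

So the event in Lemma 8(a), with parameters $x/4$ and $\alpha$, occurs for every $j\le p$. Given $\mathcal G$, the number $\alpha$ is fixed and these events are independent, each of probability $\lesssim1/\alpha$. This proves Eq. (7).

It remains to integrate over all $x>0$. Recall that $D$ is always one of the gaps. For $x<4\Delta_2$, Eq. (7) gives

$$\mathbb P(D\ge x\mid\mathcal G)\le\mathbb P(D\ge\Delta_2\mid\mathcal G)\le\rho/\Delta_2.$$

For $x\ge4\Delta_2$, rounding $x$ up to the nearest gap gives $\mathbb P(D\ge x\mid\mathcal G)\le(\rho/x)^2$. If there is no such gap, the probability is zero. Therefore

$$\mathbb E[D\mid\mathcal G]\le4\rho+\int_0^\infty\Big(1\wedge\frac{\rho^2}{x^2}\Big)dx=6\rho.\qquad■$$

**Proof** [of Theorems 1 and 2] Take expectations in Eq. (6). Lemmas 5 and 7 give $\mathcal R_n(\mu)\lesssim B+\mathbb E[Q]\lesssim B$, which is Theorem 2. Eq. (3) and parts (a) and (b) of Theorem 1 follow from the three bounds on $B$ in Lemma 10, using $k\le\sqrt{kn}$ for part (a). Part (c) was proved in Section 3. ■

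## 5. Discussion

**Subgaussian noise** Suppose that the rewards of each arm are independent and identically distributed, with 1-subgaussian noise. Then Eq. (2) still holds, the martingale in Lemma 8 becomes a supermartingale, and $\mathbb E[S_\sigma^2]\le\mathbb E[\sigma]$ in Lemma 9. Gaussianity is used nowhere else. Both theorems therefore hold in this setting, with the same function $\overline{\log}$ in the index.

**Limitations** As in the original theorem, the constants are universal but not optimised. The scale $\varepsilon$ depends on the horizon, and we make no claim about anytime variants of the strategy.

## Appendix A. Boundary crossing for Gaussian random walks

Fix an arm $j$ and let $S_s=s(\mu_j-\hat\mu_{j,s})$, a standard Gaussian random walk. We use two textbook facts.

- *Ville's inequality:* a nonnegative supermartingale with $M_0=1$ satisfies $\mathbb P(\sup_sM_s\ge a)\le1/a$.
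- *Wald's identities:* a bounded stopping time $\sigma$ satisfies $\mathbb E[S_\sigma]=0$ and $\mathbb E[S_\sigma^2]=\mathbb E[\sigma]$.

The first lemma is proved by the method of mixtures (Robbins and Siegmund, 1970).

**Lemma 8** *Let $x,\alpha>0$, and write $v=x\sqrt s$ for integers $s\ge1$. Then*

*(a) $\mathbb P\Big(\exists s:\ U_j\big(s,\frac{\alpha}{v\vee v^2}\big)\le\mu_j-x\Big)\lesssim1/\alpha$.*

*(b) $\mathbb P\Big(\exists s\le x^{-2}:\ U_j\big(s,\frac\alpha v\big)\le\mu_j+\frac1{\sqrt s}\Big)\lesssim1/\sqrt\alpha$.*

**Proof** The process

$$M_s=\int_x^\infty e^{\theta S_s-\theta^2s/2}\,\frac{\sqrt x}{2\theta^{3/2}}\,d\theta$$

is a nonnegative martingale with $M_0=1$. Suppose that $S_s\ge u\sqrt s$ for some $u\ge1+v$. Substitute $w=\theta\sqrt s$ and keep only $w\in[u-1,u]$ to get

$$M_s\ge\int_{u-1}^ue^{wu-w^2/2}\,\frac{\sqrt v}{2w^{3/2}}\,dw\gtrsim\sqrt v\,u^{-3/2}e^{u^2/2}.\tag{9}$$

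(a) Put $r=\alpha/(v\vee v^2)$ and $z=\sqrt{2\,\overline{\log}(r)}\ge1$. By Eq. (1),

$$e^{z^2/2}=(r+e)\log^{1/2}(r+e)\gtrsim rz\ge\frac{\alpha z}{v(1+v)}.$$

On the event in question, Eq. (9) applies for some $s$ with $u=z+v\le z(1+v)$. It gives

$$M_s\gtrsim\alpha\cdot\frac{e^{zv}}{\sqrt{zv}}\cdot\frac{e^{v^2/2}}{(1+v)^{5/2}}\gtrsim\alpha.$$

Ville's inequality proves (a).

(b) We may assume $\alpha\ge e^5$. Since $v\le1$, we then have $z=\sqrt{2\,\overline{\log}(\alpha/v)}\ge3$. On the event in question, Eq. (9) applies for some $s$ with $u=z-1$. Now

$$(z-1)^{-3/2}e^{(z-1)^2/2}\gtrsim e^{z^2/4}\ge\sqrt{\alpha/v}.$$

Hence $M_s\gtrsim\sqrt\alpha$, and Ville's inequality proves (b). ■

The second lemma is a quantitative version of a classical use of Wald's identities, namely showing that passage times over square-root boundaries have infinite mean (see Chow et al., 1965).

**Lemma 9** *There is a universal $c_0\in(0,1]$ such that for all $\beta,y>0$, the time*

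$$\tau=\inf\Big\{s\ge1:U_j\Big(s,\frac1{\beta\sqrt s}\Big)\le\mu_j+\frac1{\sqrt s}\Big\}$$

*satisfies $\mathbb E[(y\tau)\wedge(1/y)]\ge c_0/(\beta+y)$.*

**Proof** If $y\ge1$, the minimum equals $1/y$ and the claim is clear. Otherwise let $N=\lfloor y^{-2}\rfloor$ and $\sigma=\tau\wedge N$, and note that $\sqrt N\ge1/(2y)$.

Apply Lemma 8(b) with a large universal $\alpha$ and $x=\alpha\beta$. It shows that $\tau>(\alpha\beta)^{-2}$ with probability at least $1/2$. Thus $\mathbb E[\sqrt\sigma]\gtrsim1/(\beta+y)$.

Next, on every outcome,

$$\tfrac25\sqrt\sigma-S_\sigma\le\frac{\sigma+S_\sigma^2}{\sqrt N}.$$

If $\sigma=\tau$, then $\overline{\log}\ge1$ gives $S_\sigma\ge(\sqrt2-1)\sqrt\sigma$, so the left side is negative. If $\sigma=N$, the inequality reads $2/5-w\le1+w^2$ with $w=S_N/\sqrt N$, which holds for all real $w$. Taking expectations and using Wald's identities,

$$\tfrac25\,\mathbb E[\sqrt\sigma]\le\frac{2\,\mathbb E[\sigma]}{\sqrt N}\le4\,\mathbb E[y\sigma]\le4\,\mathbb E[(y\tau)\wedge(1/y)].\qquad■$$

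## Appendix B. Technical results

**Lemma 10** *The quantity $B$ of Theorem 2 satisfies:*

*(i) $B\le2n\bar\Delta_i+3\sum_{m>i}\Delta_m\lambda_m$ for every $i$.*

*(ii) $B\le\sum_m\Delta_m+2\sqrt{kn}$.*

*(iii) $B\lesssim\sum_{m:\Delta_m>0}\big(\Delta_m+\log(n)/\Delta_m\big)$.*

**Proof** (i) Since $\log(eu)\le u$, we have $\ell_m\le1+1/(\varepsilon d_m)$. This bound is nonincreasing in $m$, while $\Delta_m$ is nondecreasing. Chebyshev's sum inequality and Eq. (4) give

$$\sum_{m\le i}\Delta_m\ell_m\le\bar\Delta_i\sum_{m\le i}\Big(1+\frac1{\varepsilon d_m}\Big)\le2n\bar\Delta_i.$$

It remains to show that $\ell_m\le3\lambda_m$ when $\Delta_m>0$. Let $r=n\Delta_m^2/k_m$. If $\Delta_m\ge\varepsilon$, then $k_m/\Delta_m\le\sum_j2/d_j=2n\varepsilon$, which says that $\Delta_m/\varepsilon\le2r$. So in all cases $d_m/\varepsilon\le2(1+r)$. By Eq. (1), $\log(ed_m/\varepsilon)\le3\,\overline{\log}(r)$, and the claim follows because $d_m\ge\Delta_m$.

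(ii) By $\log(eu)\le2\sqrt u$, Cauchy–Schwarz and Eq. (4),

$$B-\sum_m\Delta_m\le\sum_m\frac2{\sqrt{\varepsilon d_m}}\le2\sqrt{kn}.$$

(iii) Since $n\varepsilon^2\ge1$, we have $d_m/\varepsilon\le\sqrt n\,(1+\Delta_m)$. For $\Delta_m>0$ it follows that

$$\Delta_m\ell_m\le\Delta_m+1+\frac{1+\frac12\log n}{\Delta_m}.$$

Finally, use $1\le\Delta_m+1/\Delta_m$ and $n\ge2$. ■
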